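\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newenvironment{pf}[1]{\par\noindent{\bf Proof of #1}\quad}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Cellular Forests and Fractional Iterates\\[1mm] of the Logarithm}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent In a cellular tree, every node runs the same program on the data it receives, and no node knows the sample size $n$. Biau and Devroye showed that a randomized program that merely counts its data can be consistent. How fast can such programs learn? For bounded noise and a regular decision boundary in $[0,1]^d$, we show that the best rate of a single tree is $1/\log n$. Voting forests reach $(\log^{[\tau]}n/n)^{1/d}$, where $\log^{[\tau]}$ is the iterate of the logarithm of fractional order $\tau$. Every order below $\tau^\star$ is attainable and no order above it is, where $\tau^\star=0.2938\ldots$ solves $(1+\tau)^{1+\tau}=2\tau^\tau$. The lower bound allows arbitrary stopping probabilities, cut coordinates and cut ranks, and any number of children and trees. On the line, it extends to all cells that ignore the labels and the order of their data, and it fails if the order may be used.
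\medskip

\noindent\emph{Index Terms} --- Classification, cellular computation, random forests, minimax lower bounds, fractional iteration.
\medskip

\noindent\emph{2020 Mathematics Subject Classification}: 62G20, 62H30, 39B12.
\end{abstract}

\section{Introduction}
\subsection{The problem}
We study the rate of convergence of classifiers that are assembled from identical units, none of which knows how much data there is. Let $(\bX,Y)$ take values in $\mathbb R^d\times\{0,1\}$, and put $\eta(\bx)=\PP\{Y=1\,|\,\bX=\bx\}$. The Bayes rule $g^\star=\mathbf 1_{[\eta>1/2]}$ has probability of error $L^\star$. A classifier $g_n$, built from a sample $\mathcal D_n$ of $n$ independent copies of $(\bX,Y)$, has excess risk
$$\PP\{g_n(\bX)\neq Y\}-L^\star=\EE\left[|2\eta(\bX)-1|\,\mathbf 1_{[g_n(\bX)\neq g^\star(\bX)]}\right].$$

In the model of \citet{BD13,BD14}, a cell receives some data and either takes a majority vote or divides the data among copies of itself. Their first consistent classifier cuts at medians and stops with probability $1/\log^\beta N$, where $N$ is the number of points in the cell and $0<\beta<1$. They propose to aggregate such trees into a forest and expect a gain in accuracy \citep[Remark 3.3]{BD13}. They also point out that the model has no theory of minimax lower bounds.
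\medskip

We supply such a theory for the family to which that classifier belongs. We call its members \emph{counting cells}: whether they stop, and along which coordinates and at which ranks they cut, depends only on $N$ and on private randomness. The gain from aggregation is large. A single tree cannot beat the rate $1/\log n$, whereas a forest comes within a factor $n^{o(1)}$ of $n^{-1/d}$.
\medskip

The remaining factor has an unusual form. Define
$$\Lambda(x)=x\quad(0\le x\le1),\qquad \Lambda(x)=1+\Lambda(\log x)\quad(x\ge1).$$
This is a continuous increasing bijection of $[0,\infty)$, with $\Lambda'(x)\le1/x$ for $x\ge 1$. For $c>0$ and large $x$, the difference $\Lambda(x^c)-\Lambda(x)$ equals $\Lambda(\log\log x+\log c)-\Lambda(\log\log x)$. Hence
\begin{equation}\label{abel}
\Lambda(\log x)=\Lambda(x)-1\quad\mbox{and}\quad\Lambda(x^c)=\Lambda(x)+o(1)\quad\mbox{as }x\to\infty.
\end{equation}
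The iterate of order $\tau\ge0$ of the logarithm is, for large $x$,
$$\log^{[\tau]}x=\Lambda^{-1}(\Lambda(x)-\tau).$$
Orders add under composition, and $\log^{[1]}=\log$. By (\ref{abel}), if $0<\tau<1$, then $\log^{[\tau]}n$ grows faster than every power of $\log n$ and more slowly than every positive power of $n$.
\medskip

Theorems \ref{upper} and \ref{lower} show that voting forests can attain the rate
$$\left(\frac{\log^{[\tau]}n}{n}\right)^{1/d}$$
when $\tau<\tau^\star=0.2938\ldots$, and cannot when $\tau>\tau^\star$. Thus the fourth functional root of the logarithm is within reach, and the third is not.

\subsection{Where the iterates come from}
Here is the idea, informally. Consider a point whose distance to the decision boundary is that spanned by a cube with $r$ observations. A leaf with far more than $r$ points reaches across the boundary. A leaf with far fewer than $\log r$ points is fooled by noise too often. More than half of the trees must therefore stop at a size between $\log r$ and $r$, and this is needed for all $r$ from $\log^{[\tau]}n$ to $n$.

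A cell cannot tell whether it is the root. It turns out that it can do no better than to stop at a constant rate on the scale $\Lambda$. If $q$ is the probability of surviving one unit of that scale, then the lowest window receives a fraction $q^\tau(1-q)$ of the trees. Some $q$ makes this larger than $1/2$ precisely when $\tau<\tau^\star$.
\medskip

That forests can outperform their trees is well known. \citet{BDL08} showed that voting can turn inconsistent rules into consistent ones. \citet{AG14} and \citet{MGS20} obtained faster regression rates for forests than for trees, with a tree size tuned to $n$. For trees optimized with the help of the labels, see \citet{SN06} and, recently, \citet{XGT26}. These works do not impose the cellular constraint. Ignorance of $n$ also produces unusual complexities in distributed graph algorithms: \citet{Bal26} exhibit a problem whose randomized complexity becomes $\Theta(n/\log n)$.

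Fractional iterates of the exponential were studied by \citet{Kne50}, and our $\Lambda$ is the generalized logarithm of \citet{CO84}. Half-exponential bounds occur in circuit complexity \citep{MVW99}. We know of no earlier minimax rate of this kind. We borrow two tools: the counting of potential nearest neighbors \citep{LJ06,BD10}, and the use of Ramsey's theorem to make an algorithm depend on ranks only \citep{Yao81,NS95}.

\section{Cellular forests}
\subsection{A mathematical model}
A \emph{cut} of a rectangle with $N\ge1$ data points is specified by a coordinate and a rank. It passes through the point having that rank in that coordinate. This point, the pivot, is discarded, and two open rectangles remain. A \emph{plan} is a finite sequence of cuts, each applied to a specified piece among those made so far. There are finitely many plans for $N$ points, and a plan determines the sizes of its final pieces.

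A \emph{counting cell} is a sequence of probability distributions on plans, one for each $N\ge0$. A node with $N$ points draws a plan from the $N$-th distribution, independently of everything else. If the plan is empty, the node is a leaf. Otherwise, the final pieces are its children. The randomized classifier of \citet[Section 3]{BD13} is of this type, whatever its stopping function.
\medskip

Let $\hat\eta(A)$ be the fraction of labels equal to 1 in the leaf $A$, with $0/0=0$. A forest consists of $M$ trees grown independently on $\mathcal D_n$. Each tree gives a score to the leaf $A$ containing $\bx$, and $g_n(\bx)=1$ if and only if the mean score exceeds $1/2$. The score is $\mathbf 1_{[\hat\eta(A)>1/2]}$ in a \emph{voting} forest and $\hat\eta(A)$ in an \emph{averaging} forest. We allow $M=\infty$, in which case means over trees are expectations over the plans. Points lying on cuts have probability zero and are ignored.
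\medskip

Fix $d\ge1$, $h\in(0,1)$ and $C_0\ge4d$. Let $\mathcal P$ be the class of distributions such that:
\begin{enumerate}
\item $\bX$ is uniform on $[0,1]^d$;
\item $|2\eta-1|\ge h$;
\item for every $\varepsilon>0$, the set of points $\bx$ with $g^\star(\bx')\ne g^\star(\bx)$ for some $\bx'$ at distance $\|\bx'-\bx\|_\infty<\varepsilon$ has volume at most $C_0\varepsilon$.
\end{enumerate}
This is a bounded-noise version of the box-counting class of \citet{SN06}, whose benchmark rate is $n^{-1/d}$. For a given cell and type of score, $R_{n,M}$ is the supremum of the excess risk over $\mathcal P$. All rectangles are intersected with the cube. Constants may depend on $d$, $h$ and $C_0$, and we put $p=(1-h)/2$.

Let $Z$ be the number of points in the leaf of one tree that contains $\bX$. We write $\PP_N$ when the root has $N$ points.
\begin{fact}\label{markov}
Let $\bX$ be uniform, and consider a counting cell.
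\begin{enumerate}
\item[$(i)$] Given the plans and the cuts leading to a rectangle, its points are independent and uniform on it.
\item[$(ii)$] The sizes of the successive nodes containing $\bX$ form a decreasing Markov chain that stops at $Z$. Its transition and stopping probabilities do not depend on $n$.
\end{enumerate}
\end{fact}
\begin{pf}{Fact \ref{markov}}
Since plans determine sizes, all plans may be drawn before the data. Given the pivot of a cut, the points on either side are independent and uniform on that side. Induction gives $(i)$. A side that receives $N'$ of $N$ points has an expected share $(N'+1)/(N+1)$ of the volume, whatever the earlier cuts. These ratios telescope. So, given the plans, $\bX$ moves from a node of size $N$ to a given child of size $N'$ with probability $(N'+1)/(N+1)$. This gives $(ii)$.
\end{pf}

Our lower bounds use the following experiment. For an integer $m\ge1$, divide the cube into the $dm$ diagonal slabs
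$$\{\bx:k/m\le x_1+\cdots+x_d<(k+1)/m\},\qquad 0\le k<dm.$$
The sum of the coordinates of $\bX$ has density at most 1. Thus each slab $B$ has volume at most $1/m$, and $\eta_B=(1-p)\mathbf 1_B$ defines a member of $\mathcal P$. Under the probability $\QQ$, we first draw $\bX,\bX_1,\ldots,\bX_n$ and the trees. We then let $B$ be the slab containing $\bX$, and draw the labels according to $\eta_B$. For a fixed slab $B$, the excess risk under $\eta_B$ is at least $h\,\PP\{\bX\in B,\,g_n(\bX)=0\}$. Summing over the slabs, we obtain
\begin{equation}\label{slab}
h\,\QQ\{g_n(\bX)=0\}\le dm\,R_{n,M}.
\end{equation}

\subsection{How fast can a single tree converge?}
Our upper bounds use the split of \citet[Section 4]{BD13}: cut at the median (rank $\lceil N/2\rceil$) in the first coordinate, cut both pieces at their medians in the second, and so on, producing $b=2^d$ children. Give a node of size $N$ the index
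$$j(N)=\lfloor\log_b(N+1)\rfloor.$$
The split is possible if $j(N)\ge1$. The \emph{median cell} with stopping probabilities $\varphi_0=1,\varphi_1,\varphi_2,\ldots$ stops with probability $\varphi_{j(N)}$ and otherwise makes this split. Its trees are prunings of the full median tree, which is grown until the index is 0. We denote by $A_0\supset A_1\supset\cdots$ the nodes of the full tree that contain $\bX$.
\begin{fact}\label{sizes}
The node $A_k$ holds between $n/b^k-2$ and $n/b^k$ points. The indices of $A_0,A_1,\ldots$ run through $j(n),j(n)-1,\ldots,0$, with at most one repetition.
\end{fact}
\begin{pf}{Fact \ref{sizes}}
A median cut replaces $N+1$ by $\lfloor(N+1)/2\rfloor$ or $\lceil(N+1)/2\rceil$. At level $k$, therefore, $N+1$ is the floor or the ceiling of $(n+1)/b^k$. The index drops by one at each level, unless $N+1$ is rounded up to a power of $b$. After that, no further rounding occurs.
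\end{pf}

Call a node \emph{pure} if $g^\star$ is constant on it. Lemma \ref{pure} shows that
\begin{equation}\label{impure}
\PP\{A_k\mbox{ is not pure}\}\le C2^{-k}\quad\mbox{whenever }n/b^k\ge\log^3n.
\end{equation}
Given $\bX$ and the $\bX_i$'s, the labels are independent. By Hoeffding's inequality, a pure node of size $N$ votes against $g^\star$ with probability at most $e^{-h^2N/2}$. So a median tree that knew $n$, and stopped at size about $\log^3n$, would have excess risk $O((\log^3n/n)^{1/d})$. A cellular tree is far slower.
\begin{theo}\label{single}
Every counting cell satisfies
$$\limsup_{n\to\infty}R_{n,1}\log n\ge\frac h{32d}.$$
The median cell with $\varphi_j=1/(j+1)$ satisfies $R_{n,1}=O(1/\log n)$.
\end{theo}
\begin{pf}{Theorem \ref{single}}
Apply (\ref{slab}) with $m=8$ and sample size $N$. A leaf with more than $N/2$ points votes 0 unless the slab holds more than $N/4$ points. By Hoeffding's inequality,
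$$\PP_N\{Z>N/2\}\le 8dR_{N,1}/h+e^{-N/32}.$$
Suppose the first statement is false. Then, for some $i_0\ge1$, this bound is at most $1/(2\log_2N)$ for all $N\ge2^{i_0}$. From a size in $[2^i,2^{i+1})$ with $i\ge i_0$, the chain of Fact \ref{markov} thus gets below $2^i$ with probability at least $1-1/(2i)$. Hence, for some $c>0$,
$$\PP_n\{Z<2^{i_0}\}\ge\prod_{i=i_0}^{\lfloor\log_2n\rfloor}\left(1-\frac1{2i}\right)\ge\frac c{\sqrt{\log n}}.$$
When $\eta\equiv1-p$, such a leaf contains no label 1 with probability at least $p^{2^{i_0}}$. So $R_{n,1}\ge chp^{2^{i_0}}/\sqrt{\log n}$, a contradiction.

For the second statement, condition on $\mathcal D_n$ and $\bX$. The tree stops at a given node of the path with index $j$ with probability at most
$$\frac1{j+1}\prod_{i=j+1}^{j(n)}\frac i{i+1}=\frac1{j(n)+1}.$$
It suffices to bound the expected number of nodes $A_k$ that vote against $g^\star(\bX)$. Their sizes are distinct, so the pure ones contribute at most $\sum_{N\ge0}e^{-h^2N/2}$. Let $k_0$ be the last level covered by (\ref{impure}). Since descendants of pure nodes are pure, the other nodes contribute at most $2C+(j(n)+2)C2^{-k_0}=O(1)$.
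\end{pf}

\section{A fast cellular forest}
The function
$$\kappa(\tau)=\max_{0\le q\le1}q^\tau(1-q)=\frac{\tau^\tau}{(1+\tau)^{1+\tau}}$$
decreases strictly from 1 to 0 on $(0,\infty)$, and the maximum is reached at $q=\tau/(1+\tau)$. Put
$$w=\frac12\quad\mbox{for voting},\qquad w=\frac1{1+h}\quad\mbox{for averaging},$$
and define the critical order $\tau_w$ by $\kappa(\tau_w)=w$. For voting, $\tau_w=\tau^\star=0.2938\ldots$. For averaging, $\tau_w<\tau^\star$. With $q=\tau_w/(1+\tau_w)$, we use the median cell with the following rule.
\begin{center}
\fbox{\begin{minipage}{0.75\textwidth}
\textsf{At a node of index $j\ge1$, stop with probability}
$$\varphi_j=1-q^{\Lambda(b^j)-\Lambda(b^{j-1})}.$$
\end{minipage}}
\end{center}
For voting, this cell does not depend on $h$ or $C_0$.
\begin{theo}\label{upper}
For the cell defined above and every $\tau\in(0,\tau_w)$, there is a constant $C$ such that, for all large $n$ and all $1\le M\le\infty$,
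$$R_{n,M}\le C\left(\frac{\log^{[\tau]}n}n\right)^{1/d}+e^{-M/C}.$$
\end{theo}
\begin{pf}{Theorem \ref{upper}}
We have $Z\le s$ if and only if the tree splits every node $A_k$ of size greater than $s$. These nodes include all those of index greater than $j(s)$, and none of index less than $j(s)$. The product of their splitting probabilities telescopes, apart from at most one repeated factor (Fact \ref{sizes}). Since $\Lambda(cs)-\Lambda(s)\to0$ for each $c>0$, we obtain
\begin{equation}\label{law}
\PP\{Z\le s\,|\,\mathcal D_n,\bX\}=q^{\Lambda(n)-\Lambda(s)}+o(1)\quad\mbox{as }s\to\infty,
\end{equation}
uniformly in $n\ge s$, $\mathcal D_n$ and $\bX$.

Because $q^\tau(1-q)>w$, we can choose $w'$ and $\varepsilon\in(0,h/2)$ with
$$w<w'<q^\tau(1-q)\quad\mbox{and}\quad w'\left(\frac1{2w}-\varepsilon\right)\ge\frac12+\varepsilon.$$
Write $n_k=n/b^k$, so that $2^{-k}=(n_k/n)^{1/d}$. Let $k_1$ be the last level with $n_k\ge\log^{[\tau]}n$. Let $K$ be the first level at which $A_k$ is pure, with $K=\infty$ if there is none. As $\tau<1$, inequality (\ref{impure}) applies up to level $k_1$ and gives
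\begin{equation}\label{K}
\PP\{K>k_1\}\le C\left(\frac{\log^{[\tau]}n}n\right)^{1/d},\qquad
\PP\{K=k\}\le C\left(\frac{n_k}n\right)^{1/d}\quad(k\le k_1).
\end{equation}

Suppose that $K=k\le k_1$. Call a node of the path \emph{good} if its size lies in $(\log^2n_k,\,n_k]$. By Fact \ref{sizes}, good nodes are at level $k$ or deeper, so they are pure. Put $u=\Lambda(n)-\Lambda(n_k)$, and note that $u\le\tau$. By (\ref{law}) and (\ref{abel}), a tree stops at a good node with conditional probability
$$q^u-q^{u+1}+o(1)\ge w'$$
for all large $n$, uniformly in $k$.

Let $E$ be the event that $K\le k_1$ and that, in every good node, a fraction at least $(1+h)/2-\varepsilon$ of the labels equal $g^\star(\bX)$. Given $\bX$ and the $\bX_i$'s, with $K=k\le k_1$, this fails with probability at most
$$\sum_{N>\log^2n_k}e^{-2\varepsilon^2N}\le\frac C{n_k^2}.$$
By (\ref{K}),
$$\PP\{E^c\}\le C\left(\frac{\log^{[\tau]}n}n\right)^{1/d}+\frac C{n^{1/d}}\sum_{k\le k_1}\frac1{n_k},$$
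and the last sum is bounded.

Define the support of a tree as its score if $g^\star(\bX)=1$, and as one minus its score otherwise. On $E$, a tree that stops at a good node has support at least $1/(2w)-\varepsilon$, for either type of score. Given $\mathcal D_n$ and $\bX$, the supports are then independent, lie in $[0,1]$, and have mean at least $1/2+\varepsilon$. So the forest disagrees with $g^\star(\bX)$ with conditional probability at most $e^{-2\varepsilon^2M}$.
\end{pf}
\begin{rem}
By (\ref{law}), both the depth and the size of the leaf of $\bX$ tend to infinity in probability. The argument of \citet[Theorem 3.1 and Proposition 5.1]{BD13} therefore applies, and each tree remains consistent for every distribution with nonatomic marginals.
\end{rem}

\section{A matching lower bound}
A counting cell has much more freedom than we have used. It can make very unbalanced cuts, jump to a much smaller size in one step, vary the shapes of its leaves, or pass information to a child through the child's size. Our main result is that none of this changes the critical order.
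\begin{theo}\label{lower}
Let $\tau>\tau_w$. There are constants $J$ and $n_0$ with the following property. For every counting cell and every $n\ge n_0$, some sample size $N$ with $\log^{[J]}n\le N\le n$ satisfies
$$R_{N,M}>\left(\frac{\log^{[\tau]}N}N\right)^{1/d}\quad\mbox{for all }1\le M\le\infty.$$
In particular, this inequality holds for infinitely many $N$.
\end{theo}
The proof is in Section 5. Together, Theorems \ref{upper} and \ref{lower} also show that the best voting forest has a strictly better rate than any averaging forest.
\begin{rem}
The bound cannot hold at every large sample size. A median cell that stops exactly at a very sparse set of indices imitates, along a subsequence of sample sizes, a tree that knows $n$.
\end{rem}

What if a cell may look at the positions of its points? If the distribution of $\bX$ is known, the positions allow it to estimate $n$, so we let that distribution vary. Take $d=1$, and let $\mathcal P'$ consist of the laws for which $\bX$ has a continuous distribution function $F$ and $(F(\bX),Y)$ has a law in $\mathcal P$. Counting cells use ranks only, so their worst-case risks on $\mathcal P'$ and $\mathcal P$ agree. Call a cell \emph{blind} if it draws its plan from a distribution $\nu_N(x_1,\ldots,x_N)$ that is a symmetric Borel function of the positions of its points.
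\begin{pro}\label{ramsey}
Let $d=1$. For every blind cell, there is a counting cell whose worst-case excess risk on $\mathcal P'$ is no larger, for all $n$ and all finite $M$. Hence the lower bounds of Theorems \ref{single} and \ref{lower} hold on $\mathcal P'$ for finite forests of blind cells.
\end{pro}

Symmetry matters here. \citet[Section 3]{BD13} suggest replacing private randomness by bits read from the order in which the observations are listed. If children inherit that order, then a parent can foresee those bits and choose its cuts accordingly. This is much more powerful than randomization.
\begin{pro}\label{order}
Let $d=1$. There is a deterministic cell, using only the ranks of its points and the order in which they are listed, whose single tree has excess risk $O(\log^2n/n)$ uniformly on $\mathcal P'$.
\end{pro}

Both propositions are proved in Section 6. Our lower bounds do not cover cells that consult the labels when they split or stop, such as the second classifier of \citet{BD13}. We also leave open the endpoint $\tau=\tau_w$ and the case of blind cells in dimension $d\ge2$.

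\section{Proof of Theorem \ref{lower}}
\subsection{Notation and preliminary results}
The proof rests on two propositions. The first says that an accurate forest must place a fraction $w$ of its leaves in a certain window of sizes. The second says that no Markov chain can do so for all the relevant windows and starting points.

Let $\Delta$ be the longest side of the leaf containing $\bX$, and put $S=n\Delta^d$. We use $S$ to control elongated leaves. For $r>1$, set
$$\ell=(\log r)^{1/4}\quad\mbox{and}\quad\rho=\exp(\ell^{1/d}).$$
By (\ref{abel}), as $r\to\infty$,
\begin{equation}\label{scales}
\Lambda(\ell)=\Lambda(r)-1+o(1)\quad\mbox{and}\quad\Lambda(\rho)=\Lambda(r)+o(1).
\end{equation}
\begin{pro}\label{window}
If $r\le n$ and $R_{n,M}\le(r^{1/6}/n)^{1/d}$, then
$$\PP_n\{\ell<Z\le r\}+\PP_n\{\rho<S\le r\}\ge w-o(1)\quad\mbox{as }r\to\infty,$$
uniformly in $n$, $M$ and the counting cell.
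\end{pro}
\begin{pf}{Proposition \ref{window}}
Take $m=\lceil(n/r^{1/3})^{1/d}\rceil$ in the slab experiment. By (\ref{slab}),
\begin{equation}\label{small}
\QQ\{g_n(\bX)=0\}\le(2d/h)\,r^{-1/(6d)}.
\end{equation}
Call the leaf of $\bX$ in a given tree \emph{coarse} if $S>\sqrt r$, \emph{fragile} if $Z\le\ell$ and $S\le\rho$, and \emph{useful} if it is neither. Let $U$ be the fraction of trees whose leaf is useful. We show that the first two kinds can be made to favor class 0 simultaneously. Fix $\varepsilon\in(0,1/4)$.
\medskip

{\bf Coarse leaves.} Let $\chi$ be the fraction of the points of the leaf that lie in the slab $B$, with $0/0=0$. All labels outside $B$ are 0, so the score of the leaf is at most $2\chi$. A line parallel to an axis meets $B$ in length at most $1/m$. Thus $B$ occupies at most a fraction $1/(m\Delta)$ of the volume of the leaf, and for a coarse leaf this is at most $r^{-1/(6d)}$. Let $\Gamma$ be the mean over the trees of $2\chi\mathbf 1_{[\mathrm{coarse}]}$. By Fact \ref{markov}$(i)$, $\EE\Gamma\le2r^{-1/(6d)}$, and so $\PP\{\Gamma>\varepsilon\}\to0$.
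\medskip

{\bf Fragile leaves.} Put $\delta=(\rho/n)^{1/d}$. Let $W$ be the set of data points $\bX_i$ such that $\|\bX_i-\bX\|_\infty\le\delta$ and the rectangle spanned by $\bX$ and $\bX_i$ contains at most $\ell$ other data points. In every tree, all points of a fragile leaf belong to $W$. If $\xi$ is binomial $(n-1,v)$, then
$$\PP\{\xi\le\ell\}\le(\ell+1)\,\EE\frac1{1+\xi}\le\frac{\ell+1}{nv}.$$
We integrate over $\bX_i-\bX$ in each orthant and rescale by $\delta$. This gives
$$\EE|W|\le2^d\rho\int_{[0,1]^d}\min\left(1,\frac{\ell+1}{\rho\,y_1\cdots y_d}\right)\mathrm dy\le2^d\left(d+(\ell+1)\log^d\rho\right),$$
where the second inequality separates the region in which some $y_i\le1/\rho$. Since $\log^d\rho=\ell$, it follows that $\PP\{|W|>\ell^3\}\to0$.
\medskip

{\bf Useful leaves.} The event
$$E=\{U\le w(1-4\varepsilon),\ \Gamma\le\varepsilon,\ |W|\le\ell^3\}$$
does not involve the labels. Condition on everything except the labels, and suppose that $E$ occurs. With probability at least $p^{\ell^3}$, all labels in $W$ are 0. Condition on this as well. Fragile leaves now have score 0. Every label still has mean at most $(1+h)/2$, so a useful leaf has expected score at most $1/(2w)$; for voting, this bound is simply 1. The mean score of the forest thus has conditional expectation at most
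$$\frac U{2w}+\Gamma\le\frac12-\varepsilon.$$
By Markov's inequality, the forest outputs 0 with conditional probability at least $2\varepsilon$. Therefore
$$\QQ\{g_n(\bX)=0\}\ge2\varepsilon\,p^{\ell^3}\,\PP\{E\}.$$
As $\ell^3=o(\log r)$, comparison with (\ref{small}) shows that $\PP\{E\}\to0$. Hence $\PP\{U\le w(1-4\varepsilon)\}\to0$. Since $\varepsilon$ is arbitrary, the probability $\EE U$ that a given tree has a useful leaf is at least $w-o(1)$.

Finally, a useful leaf satisfies $\ell<Z\le r$ or $\rho<S\le r$, unless $Z>r$ and $S\le\sqrt r$. A tree has at most $n/r$ leaves of this last kind, each of volume at most $\sqrt r/n$. So $\bX$ falls in one of them with probability at most $r^{-1/2}$.
\end{pf}

For the chain of Fact \ref{markov} started at $N$, define the total descent
$$D=\Lambda(N)-\Lambda(Z).$$
\begin{pro}\label{chain}
Let $\sigma,a>0$ and $\kappa(\sigma/a)<\omega<1$. There is a constant $J=J(\sigma,a,\omega)$ such that, for every counting cell and every $n$, one can find $N\le n$ and $u\in[0,\sigma]$ with
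$$\Lambda(N)\ge\Lambda(n)-J\quad\mbox{and}\quad\PP_N\{u\le D<u+a\}<\omega.$$
\end{pro}
\begin{pf}{Proposition \ref{chain}}
Put $\alpha=\sigma/(\sigma+a)$ and $k=\lceil1/\alpha\rceil$. Note that $\kappa(\sigma/a)=(1-\alpha)\alpha^{\alpha/(1-\alpha)}$, and define
$$\gamma=(1-\alpha)\log\frac\omega{\kappa(\sigma/a)}>0,\qquad H=1+\frac{\alpha ak\log(1/\omega)}\gamma,\qquad J=\frac{H+k\sigma}\alpha.$$
Suppose that $\PP_N\{u\le D<u+a\}\ge\omega$ for all $N$ and $u$ in the stated ranges.

We first remove the effect of long jumps. Measure each step of the chain by the decrease of $\Lambda$. Interrupt the chain just before its first step of length at least $\sigma+a$, if there is one. The result is again a Markov chain. Give each of its steps, of length $s$, the credit $\min(s,\sigma)$, which is at least $\alpha s$. Let $\tilde D$ be the total credit. If $u\le\sigma$ and $u\le D<u+a$, then there is no interruption and $\min(D,\sigma)\le\tilde D\le D$. Hence, for the same $N$ and $u$,
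\begin{equation}\label{credit}
\PP_N\{u\le\tilde D<u+a\}\ge\omega.
\end{equation}

Start the interrupted chain at $n$, and put $T(v)=\PP_n\{\tilde D\ge v\}$. Fix $v\in[0,H+(k-1)\sigma]$. With probability $T(v)$, the accumulated credit reaches $v$. At the first time it does, it equals $v+\sigma-u$ for some $u\in[0,\sigma]$, and $\Lambda$ has decreased by at most $(v+\sigma)/\alpha\le J$. We may thus apply (\ref{credit}) to the current state and this value of $u$. By the strong Markov property, $\tilde D$ falls in $[v+\sigma,v+\sigma+a)$ with conditional probability at least $\omega$. That is,
\begin{equation}\label{delay}
T(v+\sigma)\ge\omega T(v)+T(v+\sigma+a).
\end{equation}

We now show that (\ref{delay}) cannot hold on so long an interval. Since $T(0)=1$, it implies that the nondecreasing function $f=-\log T$ is finite on $[0,H+k\sigma]$, with $f(v+\sigma)-f(v)\le\log(1/\omega)$. As $\sigma+a\le k\sigma$,
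\begin{equation}\label{slope}
f(v+\sigma+a)-f(v)\le k\log(1/\omega)\qquad(0\le v\le H).
\end{equation}
Apply the weighted arithmetic-geometric mean inequality
$$x+y\ge\left(\frac x{1-\alpha}\right)^{1-\alpha}\left(\frac y\alpha\right)^\alpha$$
to the right-hand side of (\ref{delay}), and take logarithms. We get
\begin{equation}\label{convex}
\alpha\big[f(v+\sigma+a)-f(v+\sigma)\big]-(1-\alpha)\big[f(v+\sigma)-f(v)\big]\ge\gamma.
\end{equation}
Define
$$\Phi(v)=\alpha\int_{v+\sigma}^{v+\sigma+a}f-(1-\alpha)\int_v^{v+\sigma}f.$$
Integrating (\ref{convex}) over $[0,H]$ yields $\Phi(H)-\Phi(0)\ge\gamma H$. On the other hand, $\alpha a=(1-\alpha)\sigma$, so the monotonicity of $f$ and (\ref{slope}) give
$$0\le\Phi(v)\le\alpha ak\log(1/\omega)\qquad(0\le v\le H).$$
This contradicts the choice of $H$.
\end{pf}

\subsection{Proof of the theorem}
Choose $\varepsilon>0$ so small that $\sigma=\tau-2\varepsilon$ and $a=1+2\varepsilon$ satisfy $\sigma/a>\tau_w$. Then choose $\omega$ with $\kappa(\sigma/a)<\omega<w$. Proposition \ref{chain} provides $J$ and, for each cell and each large $n$, a size $N\in[\log^{[J]}n,\,n]$ and a number $u\in[0,\sigma]$ such that
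\begin{equation}\label{miss}
\PP_N\{u\le D<u+a\}<\omega.
\end{equation}
Note that $N\to\infty$ with $n$, uniformly over all cells. From now on, the sample size is $N$. Suppose that $R_{N,M}\le(\log^{[\tau]}N/N)^{1/d}$ for some $M$.

For $v\in[u,u+\varepsilon]$, put $r=\log^{[v]}N$. Since $0\le v\le\tau-\varepsilon$, we have $r\le N$ and $r\to\infty$ uniformly in $v$. Also, by (\ref{abel}), $r^{1/6}\ge\log^{[\tau]}N$ for large $N$. So Proposition \ref{window} applies. Write $D'=\Lambda(N)-\Lambda(S)$. In view of (\ref{scales}), there is a positive $\zeta=\zeta(N)\to0$, not depending on $v$, $M$ or the cell, such that
$$\PP_N\{v\le D<v+1+\zeta\}+\PP_N\{v\le D'<v+\zeta\}\ge w-\zeta.$$
Once $\zeta\le\varepsilon$, the first term is less than $\omega$ by (\ref{miss}). By Fubini's theorem, the integral of the second term with respect to $v$ is at most $\zeta$. Averaging over $v\in[u,u+\varepsilon]$, we obtain
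$$\omega+\zeta/\varepsilon\ge w-\zeta.$$
This is false for large $N$, and the theorem follows.\hfill$\blacksquare$

\section{Some technical results}
\begin{lem}\label{pure}
There is a constant $C$ such that (\ref{impure}) holds for all large $n$ and all distributions in $\mathcal P$.
\end{lem}
\begin{pf}{Lemma \ref{pure}}
By Hoeffding's inequality, the median of $N$ uniform points on $[0,1]$ is within $N^{-1/4}$ of $1/2$, except with probability $2e^{-2\sqrt N}$. On a path to level $k$, the $i$-th binary cut, $1\le i\le dk$, is applied to at least $n/2^i\ge\log^3n$ points. There are at most $n$ cuts in all. By Fact \ref{markov}$(i)$, outside an event of probability $2n\exp(-2\log^{3/2}n)\le1/n$, every side of every node at level $k$ therefore has length at most
$$2^{-k}\prod_{i=1}^{dk}\left(1+2(2^i/n)^{1/4}\right)\le2^{1-k}$$
for large $n$. The third condition in the definition of $\mathcal P$ now bounds the probability in (\ref{impure}) by $C_02^{1-k}+1/n$, and $1/n\le2^{-k}$.
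\end{pf}

\begin{pf}{Proposition \ref{ramsey}}
Each $\nu_N$ takes values in a finite-dimensional simplex, which we equip with the total variation distance. By Lebesgue's differentiation theorem, almost every $z\in\mathbb R^N$ is a Lebesgue point: the mean of $\|\nu_N-\nu_N(z)\|$ over a cube centered at $z$ tends to 0 as the cube shrinks. Sampling a sequence of independent uniform numbers, we find an infinite set $E_0\subset\mathbb R$ such that, for all $N$, every $N$-tuple of distinct elements of $E_0$ is a Lebesgue point of $\nu_N$.

Ramsey's theorem states that if the $N$-subsets of an infinite set receive finitely many colors, then some infinite subset has all its $N$-subsets of one color. Cover each simplex by finitely many sets of small diameter, and apply the theorem repeatedly. We obtain infinite sets $E_0\supset E_1\supset\cdots$ such that, for $N\le k$, the values of $\nu_N$ on the $N$-subsets of $E_k$ form a set of diameter at most $1/k$. As $k\to\infty$, the closures of these sets shrink to a point $\bar\nu_N$. The sequence $(\bar\nu_N)$ is our counting cell.

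Fix $n$, $M$ and $k\ge n$. Choose $k$ elements of $E_k$, and let $\mu$ be uniform on the union of the intervals of radius $\delta$ around them. For small $\delta$, a sample of size $n$ from $\mu$ has two points in the same interval with probability at most $n^2/k$. By the Lebesgue point property, for small enough $\delta$,
$$\EE\|\nu_N(\bX_1,\ldots,\bX_N)-\bar\nu_N\|\le(n^2+2)/k\qquad(N\le n).$$
Given the sample, couple the plans of the two cells maximally, independently for each tree and each nonempty subset of the sample. Such a subset occurs at most once in a tree, so this is a coupling of the two forests. They differ with probability at most $M2^n(n^2+2)/k$.

Now take any member of $\mathcal P$, with regression function $\eta$, and let $F$ be the distribution function of $\mu$. The law with marginal $\mu$ and regression function $\eta\circ F$ belongs to $\mathcal P'$, and the counting cell has the same excess risk under both laws. This risk is at most the worst-case risk of the blind cell plus $M2^n(n^2+2)/k$. Let $k\to\infty$.
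\end{pf}

\begin{pf}{Proposition \ref{order}}
Write the length of a nonempty list of points as $m+i$, where $m$ is a power of two and $0\le i<m$. Call the list \emph{marked} if, among its $m$ leftmost points, the one listed first is the $(i+1)$-st from the left.

The cell stops if its list is marked or has fewer than 100 points. Otherwise, with $N$ points, it takes the power of two $m\in[\log^2N,2\log^2N)$, which satisfies $2m\le N$, and sweeps from left to right. As long as at least $2m$ points remain, exactly one $N'\in[m,2m)$ makes the $N'$ leftmost remaining points, in their original order, a marked list. These points form a child, and the next point is a pivot. The fewer than $2m$ points left at the end form the last child.

By rank invariance, it is enough to consider $\mathcal P$. The sample is listed in uniformly random order, so the root is marked with probability at most $2/n$. If it is not, and $n\ge100$, then all its children except possibly the last are leaves with at least $m\ge\log^2n$ points. By Chernoff's bound, with probability at least $1-ne^{-m/2}$, every interval $(4km/n,\,4(k+1)m/n)$ contained in $[0,1]$ holds at least $2m$ points. In that case, every child has length at most $8m/n$, and the last child and the impure children have total length at most $8(C_0+1)m/n$. The partition does not depend on the labels, so Hoeffding's inequality applies in the remaining leaves. The excess risk is therefore at most
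$$\frac2n+ne^{-m/2}+\frac{8(C_0+1)m}n+e^{-h^2m/2},$$
which is $O(\log^2n/n)$.
\end{pf}

\end{document}
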